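\documentclass{amsart}
\usepackage{amssymb}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\cal{\mathcal}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[Downgrading for Videos of Constant Length]{Downgrading for Videos of Constant Length: Equilibrium, Slow Relaxation and Tracy--Widom Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a large link which serves video requests at a minimal bit rate when its occupancy exceeds a threshold. Arrivals are Poisson with rates of order $N$, and the threshold lies strictly between the load at minimal rate and the load at requested rate. All videos have the same length. The fluid limit can then oscillate forever, so that the usual route to the equilibrium of a controlled loss network is closed. We show that the noise of the arrivals stabilizes the occupancy, very slowly. If the capacity exceeds the threshold by $R\geq(\log N)^{24}$ then, from any initial state and up to logarithmic factors, rejections stop by time $1{+}N/R$, and at a later time $t$ the occupancy is within $1{+}\sqrt{N/t}$ of the threshold. Both orders are attained. This gives the asymptotic equilibrium probabilities of rejection and of downgrading. For a link which starts empty and has room for its start-up peak, each period splits into a full rate phase and a downgraded phase, governed by two independent Brownian last passage percolations. The occupancy is then described by largest eigenvalues of GUE matrices, and its sums over $k$ periods, suitably centered, have Tracy--Widom fluctuations when $1\ll k\leq N^{\alpha}$, $\alpha<3/7$.
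\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A video server close to saturation can lower the bit rate of new requests instead of refusing them. Fricker, Guillemin, Robert and Thompson~\cite{FGRT} have analyzed the simplest mechanism of this kind, based on one occupancy threshold. They show that, for a large server, it removes rejections, and they compute the fraction of requests which are downgraded.

Their analysis requires exponential transmission times. But the length of a video is fixed in advance, and a server distributing one popular file, or clips of a standard format, sees a single length. For an uncontrolled loss network this would make no difference at equilibrium, by insensitivity. Controlled networks do not have this property in general, see Zachary and Ziedins~\cite{ZZ}. This paper treats videos of constant length. The two equilibrium conclusions above remain true, but for a different reason, and the link may need a very long time to approach its equilibrium.

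\subsection*{Downgrading Policy}
Jobs of class $j\in\{1,\ldots,J\}$ ask for an integer bit rate $A_j$, with $1=A_1<\cdots<A_J$. An accepted job stays for one unit of time, called a \emph{period}. The occupancy $X(t)$ is the total rate of the jobs present at time $t$. The link has a capacity $C$ and a threshold $C_0<C$. Under the policy ${\cal D}(C_0)$ of~\cite{FGRT}, a job which finds the occupancy $X$
\begin{itemize}
\item receives the rate it asks for if $X<C_0$;
\item receives the rate $1$ if $C_0\leq X<C$;
\item is rejected if $X=C$.
\end{itemize}
We write $m(t)=X(t)-C_0$, and we call $R=C-C_0$ the \emph{headroom}.

\subsection*{A Scaling Approach}
Class $j$ jobs arrive as a Poisson process with rate $\lambda_jN$, and $C_0=\lfloor c_0N\rfloor$. It is assumed throughout that
\begin{equation}\tag{$O$}\label{Over}
b\stackrel{\text{def.}}{=}\sum_{j=1}^J\lambda_j\;<\;c_0\;<\;a\stackrel{\text{def.}}{=}\sum_{j=1}^J\lambda_jA_j .
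\end{equation}

\noindent\emph{Performance of the policy.} The following results are proved as $N$ goes to infinity.
\begin{enumerate}
\item \emph{Equilibrium.} If $R\geq(\log N)^{24}$, the probability of rejection decays faster than any power of $N$, and the probability that a job is not downgraded is
\[
\pi^-+O\left(\frac{(\log N)^{20}}{N}\right),\qquad \pi^-\stackrel{\text{def.}}{=}\frac{c_0-b}{a-b}.
\]
See Corollary~\ref{CorEq}.
\item \emph{Relaxation.} Under the same condition, for any initial state and any time $t\geq(\log N)^{24}(1+N/R)$, with high probability no job is rejected during $[t,t+N]$ and
\[
|m(t)|\leq(\log N)^{20}\left(1+\sqrt{N/t}\right).
\]
See Theorem~\ref{ThRelax}. The orders $N/R$ and $\sqrt{N/t}$ cannot be improved in general, see Proposition~\ref{PropRej} and Corollary~\ref{CorGUE}.
\item \emph{Fluctuations.} Suppose that the link starts empty and has room for its start-up peak. Then, for almost $N$ periods, each period consists of a phase where nearly all jobs get their full rate and a phase where nearly all are downgraded. The two phases are described by independent Brownian last passage percolations, with opposite signs. In the $k$th period, $k$ fixed, $m/\sqrt N$ converges to a multiple of the difference of the largest eigenvalues of two nested GUE matrices. Sums over $k$ periods have Tracy--Widom fluctuations when $1\ll k\leq N^\alpha$, $\alpha<3/7$. See Theorem~\ref{ThLPP} and Corollary~\ref{CorGUE}.
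\end{enumerate}
Results (2) and (3) do not depend on the rates granted when the occupancy is within $\log N$ of the threshold. They therefore also cover ladders of intermediate bit rates, and hysteresis, inside such a window.

Large controlled loss networks are usually studied in the scaling of Kelly~\cite{Kelly} with the averaging principle of Hunt and Kurtz~\cite{Hunt}. One shows that the fluid limit converges to a fixed point, and one deduces the equilibrium. See Bean et al.~\cite{Bean} and~\cite{FGRT}. Constant holding times are a known obstacle to this method. For an overloaded many-server queue with abandonment, Liu and Whitt~\cite{Liu} show that the fluid model has uncountably many periodic regimes, and they observe in simulations that the stochastic system follows them for a long time. Wang and Chakraborty~\cite{Wang} obtain the fluid limit of an uncontrolled loss link, on finite time intervals, for general holding times including constant ones. See also Jelenkovi\'c et al.~\cite{JMM} for a critically loaded queue. The mechanism which ends the oscillation is not visible at the fluid level, and it is the subject of this paper. We are not aware of earlier results on downgrading with constant holding times.

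Brownian last passage percolation was introduced by Glynn and Whitt~\cite{Glynn} for queues in series, and related to random matrices by Baryshnikov~\cite{Bar} and Gravner et al.~\cite{GTW}. The use of a strong approximation to get Tracy--Widom limits is due to Baik and Suidan~\cite{Baik} and to Bodineau and Martin~\cite{BM}, where the exponent $3/7$ appears. Our model is not a last passage percolation. The occupancy crosses the threshold in both directions, and no product form is known. The analysis has two steps.
\begin{enumerate}
\item Transient analysis. The admissions of one period are the departures of the next one, so that the periods behave as stations in series. Where one of the two decisions dominates, we bound this system on both sides by last passage percolations, with a logarithmic error per period.
\item Equilibrium. We show that long intervals with almost only one decision are eroded by the noise. This is done by an iteration over scales which needs no description of the intervals where both decisions are frequent.
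\end{enumerate}
The second step compares the system with stationary last passage percolations of nearby slopes, an idea of Cator and Groeneboom~\cite{Cator} and Bal\'azs et al.~\cite{BCS}. Its conclusion is in the spirit of Oleinik's one-sided estimate for conservation laws~\cite{Oleinik}.

\subsection*{Outline of the paper}
Section~\ref{Model} introduces the model. Section~\ref{SecScal} gives the comparison tools and studies a link which starts empty. Arbitrary initial states and the invariant distribution are treated in Section~\ref{SecInv}. Consequences for the choice of the threshold are discussed in Section~\ref{App}.

\section{Model description}\label{Model}
\subsection{Occupancy of the link}
The initial state is any finite set of jobs with integer rates, residual lengths at most $1$ and total rate at most $C$, independent of the arrivals. Let $I(t)$ be the total rate granted to the jobs arrived in $(0,t]$. Then
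\[
X(t)=I(t)-I(t-1),\qquad t\geq1 .
\]
If the link starts empty this holds for all $t\geq0$, with $I=0$ at negative times. For any function $\phi$ we write $\phi(u,t)=\phi(t)-\phi(u)$.

The labels $f$ and $d$ stand for ``full rate'' and ``downgraded''. Let $W^f(t)$ be the total rate requested in $(0,t]$, and $W^d(t)$ the number of arrivals in $(0,t]$. Put
\[
\nu_f=a,\quad \sigma_f=-\Big(\sum_{j}\lambda_jA_j^2\Big)^{1/2},\qquad \nu_d=b,\quad\sigma_d=\sqrt b .
\]
The negative sign of $\sigma_f$ will allow us to treat the two labels together.

\subsection{Scaling Regime}
The parameters $\lambda_j\geq 0$, $A_j$ and $c_0$ are fixed and satisfy~\eqref{Over}. We put
\[
Q=(\log N)^2 .
\]
The integer $N$ is always assumed to be large, and the headroom $R$ may depend on $N$ in any way, provided that $R\geq Q$.

\begin{definition}
A \emph{threshold policy} rejects a job if and only if it finds the link full. Otherwise it grants a class $j$ job a rate in $\{1,\ldots,A_j\}$, which is $A_j$ if the job finds $m<-\log N$, and $1$ if it finds $m\geq\log N$. In between, the choice may depend on the past in any way.
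\end{definition}
Unless ${\cal D}(C_0)$ is specified, all statements hold for every threshold policy.

An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-e^{-\gamma Q}$ for some constant $\gamma>0$ and all large $N$. The constants do not depend on $R$, on the policy or on the initial state, and polynomially many such events can be intersected. The letter $K$ denotes constants which may change from line to line.

By the strong approximation theorem of Koml\'os, Major and Tusn\'ady, see~\cite{KMT} and Section~7.5 of~\cite{EK}, a Poisson process ${\cal N}$ with rate $\lambda$ can be coupled with a standard Brownian motion $\beta$ so that, for $T\geq2$ and $x>0$,
\[
\P\Big(\sup_{s\leq T}\big|{\cal N}(s)-\lambda s-\sqrt\lambda\,\beta(s)\big|>K\log T+x\Big)\leq Ke^{-x/K}.
\]
We apply this to each class, independently, on the time scale $s=Nt$. The variable $s$ is called the \emph{date}. Linear combinations give a two-dimensional Brownian motion $(B^f,B^d)$ with standard, correlated, coordinates, which we extend to negative dates. For every fixed $\eta>0$, w.o.p., for $*\in\{f,d\}$ and $0\leq u\leq s\leq N^3$,
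\begin{equation}\label{KMT}
\big|W^*(s/N)-\nu_*s-\sigma_*B^*(s)\big|\leq\eta Q,\qquad |B^*(u,s)|\leq\eta\big(\sqrt{Q(s-u)}+Q\big).
\end{equation}
The second bound is a Gaussian tail estimate with a union bound over integer endpoints. We fix $\eta\leq 1$ small enough, so that in particular
\begin{equation}\label{Noise}
\big|W^*(u,t)-\nu_*N(t-u)\big|\leq\sqrt{QN(t-u)}+Q,\qquad 0\leq u\leq t\leq N^2 .
\end{equation}

\section{Scaling Results}\label{SecScal}
\subsection*{A Periodic Fluid Limit}
Define
\[
t_d=\frac{c_0}{a},\qquad t_f=t_d-\pi^-=\frac{b(1-t_d)}{a-b},
\]
so that $0<t_f<t_d<1$. The \emph{downgraded phases} are the intervals $k+[t_d,1+t_f]$, $k\geq0$, of length $x_d=1-\pi^-$. The \emph{full rate phases} are $[0,t_d]$ and the intervals $k+[t_f,t_d]$, $k\geq1$, of length $x_f=\pi^-$. Let $\iota$ be the continuous function which vanishes on $\R_-$, has slope $a$ in the full rate phases and has slope $b$ in the downgraded phases.

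The function $\iota(t)-\iota(t-1)$ reaches $c_0$ at time $t_d$ and has its peak $c_0+b(1-t_d)$ at time $1$. It then decreases linearly to $c_0$, and
\begin{equation}\label{Per}
\iota(t)-\iota(t-1)=c_0,\qquad t\geq1+t_f .
\end{equation}
The following condition says that the link has room for this peak:
\begin{equation}\tag{$S$}\label{Start}
X(0)=0\quad\text{and}\quad C\geq cN\ \text{ for some fixed } c>c_0+b(1-t_d).
\end{equation}
When it is assumed, constants may depend on $c$.

\begin{proposition}\label{PropFluid}
Under Condition~\eqref{Start}, there are $K,\eps>0$ such that, w.o.p., for every integer $1\leq k\leq\eps N/Q$, no job is rejected during $[0,k]$ and
\[
\sup_{t\leq k}|I(t)-N\iota(t)|\leq K\sqrt{QkN}.
\]
\end{proposition}
\begin{proof}
We work on the event~\eqref{Noise}. There is no departure before time $1$. Jobs get their full rate until $m$ reaches $-\log N$, and $O(\log N)$ further arrivals bring $m$ above $\log N$. This happens at time $t_d+O(\sqrt{Q/N})$. Jobs then get the rate $1$ as long as $\log N\leq m<R$. During this time, and up to $1+t_f$, one has $I=N\iota+O(\sqrt{QN})$, hence
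\[
m(t)=N\big(\iota(t)-\iota(t-1)-c_0\big)+O(\sqrt{QN}).
\]
By~\eqref{Start}, the level $R$ is not reached. Since $m$ is nondecreasing on $[0,1]$, it stays above $\log N$ until time $1+t_f-O(\sqrt{Q/N})$. On the rest of $[0,1+t_f]$, both $I$ and $N\iota$ vary by $O(\sqrt{QN})$. This proves the result on $[0,1+t_f]$.

Let $1+t_f<t\leq k$. We explore the past, starting from $v=t$. Let $v'$ be the supremum of the times of $[1+t_f,v]$ at which $m\geq-\log N$, with $v'=1+t_f$ if there is none. All jobs arrived in the \emph{stretch} $(v',v]$ get their full rate. If $v'>1+t_f$, then $m(v')\geq-\log N-A_J$, hence $I(v'-1,v')\geq c_0N-Q$, and we \emph{jump} to $v=v'-1$. The procedure stops at the first time $v_0\leq1+t_f$ which it reaches.

There are at most $k$ stretches and $k$ jumps. Let $r$ be the total length of the stretches. Modulo $1$ they fit end to end, so they spend a time at least $x_d(r-1)^+$ in downgraded phases. Relations~\eqref{Noise} and~\eqref{Per} and the Cauchy--Schwarz inequality give
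\[
I(v_0,t)-N\iota(v_0,t)\geq(a-b)x_dN(r-1)^+-\sqrt{QkNr}-2kQ\geq-K\sqrt{QkN},
\]
since $kQ\leq N$. The upper bound is obtained in the same way, with stretches on which $m\geq\log N$, where each job gets at most the rate $1$. Finally, these bounds give $|m|\leq2K\sqrt\eps N+1<R$ on $[1+t_f,k]$ if $\eps$ is small.
\end{proof}

\subsection*{Evolution Inequalities}
In this subsection and the next one, the initial state and the headroom are arbitrary. Fix a label $*\in\{f,d\}$ and drop it from $\nu$, $\sigma$ and $B$. Let $\widetilde I$ be the linear interpolation of $I$ between arrival times, so that $|\widetilde I-I|\leq A_J$. Define
\[
F(s)=\frac{\widetilde I(s/N)-\nu s}{\sigma},\qquad\kappa=\frac{C_0-\nu N}{\sigma},\qquad g(s)=F(s)-F(s-N)-\kappa .
\]
These functions are continuous and
\begin{equation}\label{gm}
|\sigma g(s)-m(s/N)|\leq2A_J,\qquad s\geq N .
\end{equation}
An upper bound on $g$ for both labels is therefore a bound on $|m|$. Put $\rho=R/(2\sigma_d)$ for the label $d$, and $\rho=+\infty$ for the label $f$.

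\begin{lemma}\label{LemEvol}
There are constants $\delta\in(0,1)$ and $\Gamma$ such that, on the event~\eqref{KMT}, for $N\leq u\leq s\leq N^3$,
\begin{enumerate}
\item[(a)] if $g>Q$ on $(u,s)$, then $F(u,s)\leq B(u,s)+Q$;
\item[(b)] if $g<\rho$ on $(u,s)$, then $F(u,s)\geq B(u,s)-Q$;
\item[(c)] if $g<-Q$ on $(u,s)$, then $F(u,s)\geq\delta(s-u)-Q$;
\item[(d)] $F(u,s)\geq\delta(s-u)-\Gamma N$;
\item[(e)] if $s-u\geq\Gamma N$, then $g\leq Q$ at some date of $[u,s]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The following comparisons of increments hold up to bounded errors at the endpoints. In case (a), the increment of $I$ is at most that of $W^d$ for the label $d$, and equals that of $W^f$ for the label $f$. In case (b), it is at least that of $W^d$ for the label $d$, since no job is rejected, and it is always at most that of $W^f$. Relation~\eqref{KMT} gives (a) and (b). In case (c), the increment of $I$ equals that of $W^f$ for the label $d$, and is at most that of $W^d$ for the label $f$. Hence
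\[
|\sigma|F(u,s)\geq(a-b)(s-u)-K\eta\big(\sqrt{Q(s-u)}+Q\big)-K,
\]
and (c) follows for $\eta$ and $\delta$ small.

By~\eqref{Over} we may assume that $\kappa\geq2\delta N$. Let $s'$ be the last date of $[u,s]$ with $g\geq-Q$, or $u$ if there is none. Then (c) applies to $[s',s]$. If $s'\geq u+N$, then $F(s'-N,s')\geq\kappa-Q$, so that $F(s'-N,s)\geq\delta(s-s'+N)$, and we start again with $s'-N$ in place of $s$. Otherwise $|F(u,s')|\leq KN$, and we stop. This proves (d). By (a), (d) and~\eqref{KMT}, an interval on which $g>Q$ has length $O(N)$. This gives (e) after increasing $\Gamma$.
\end{proof}

We now display the periods as the rows of a plane. For $i\in\Z$, the point $(i,x)$ has the date $x+iN$, and we put
\[
H_i(x)=F(x+iN)-i\kappa,\qquad B_i(x)=B(x+iN).
\]
Thus $H_i(x)-H_{i-1}(x)=g(x+iN)$.

The \emph{backward path} from a point $(k,y)$ is defined as follows: $y_k=y$, and $y_{i-1}$ is the largest $x\leq y_i$ such that $H_i(x)-H_{i-1}(x)\leq Q$. It is seen as a staircase, which runs along row $i$ between $y_{i-1}$ and $y_i$. As long as these horizontal segments have dates in $[N,N^3]$, Lemma~\ref{LemEvol}(a) gives
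\begin{equation}\label{Path}
H_k(y)-H_i(y_i)\leq\sum_{l=i+1}^kB_l(y_{l-1},y_l)+2Q(k-i).
\end{equation}
This is an upper bound by a last passage percolation. A lower bound requires a regular comparison process, because a row can only follow the previous one at a finite speed.

\subsection*{Barriers}
\begin{definition}
A family $(G_i,i_0\leq i\leq i_1)$ of continuous functions on an interval is a \emph{barrier} if
\begin{itemize}
\item $G_i(y,x)\leq\delta(x-y)+Q$ for all $i$ and $y\leq x$;
\item for $i>i_0$, one has $0\leq G_i-G_{i-1}\leq\rho$, and $G_i-B_i$ is constant on every interval where $G_i>G_{i-1}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{LemComp}
Assume~\eqref{KMT}. Let $(G_i)$ be a barrier and let $z_{i_0}\leq\cdots\leq z_{i_1}\leq z$ belong to its interval. Assume that the points $(i,x)$, $i>i_0$, $z_i\leq x\leq z$, have dates in $[N,N^3]$. If $H_{i_0}\geq G_{i_0}$ on $[z_{i_0},z]$ and $H_i(z_i)\geq G_i(z_i)$ for all $i$, then
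\[
H_i\geq G_i-4Q(i-i_0)\quad\text{on }[z_i,z].
\]
\end{lemma}
\begin{proof}
Suppose that $H_{i-1}\geq G_{i-1}-e$ on $[z_i,z]$, with $e\geq0$, and let $x\in[z_i,z]$.

Let $y$ be the last point of $[z_i,x]$ where $H_i\geq G_{i-1}-e-Q$. It exists, since $z_i$ is such a point. On $(y,x)$ one has $H_i-H_{i-1}<-Q$, so Lemma~\ref{LemEvol}(c) gives
\begin{equation}\label{Follow}
H_i(x)\geq G_{i-1}(y)+\delta(x-y)-e-2Q\geq G_{i-1}(x)-e-3Q .
\end{equation}

Let now $y'$ be the last point of $[z_i,x]$ where $H_i\geq G_i-e-3Q$. Since~\eqref{Follow} holds on the whole of $[z_i,z]$, one has $G_i>G_{i-1}$ on $(y',x)$, hence $G_i(y',x)=B_i(y',x)$. On the same interval $H_i-H_{i-1}<G_i-G_{i-1}\leq\rho$. Lemma~\ref{LemEvol}(b) gives $H_i(x)\geq G_i(x)-e-4Q$, and the lemma follows by induction.
\end{proof}

Barriers will be built with the recursion
\begin{equation}\label{Rec}
G_i(x)=\sup_{y\leq x}\big(G_{i-1}(y)+B_i(y,x)\big).
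\end{equation}
It implies that $G_i\geq G_{i-1}$, and that $G_i-B_i$ is nondecreasing and is constant on intervals where $G_i>G_{i-1}$. We use the Brownian version of Burke's theorem, see Harrison and Williams~\cite{HW} and O'Connell and Yor~\cite{OY}:
\begin{quote}
\emph{Let $B_0,B_1,\ldots$ be independent two-sided standard Brownian motions, let $G_0(x)=B_0(x)+px$ with $p>0$, and define $G_i$ by~\eqref{Rec}. Then each $G_i$ has the increments of a standard Brownian motion with drift $p$. For fixed $x$, the variables $G_i(x)-G_{i-1}(x)$, $i\geq1$, are independent and exponential with mean $1/p$.}
\end{quote}
We call $(G_i)$, up to an additive constant, the \emph{stationary family with slope $p$}. It will only be used on intervals of length at most $N$. There the increments of our rows $B_i$ are independent, and in~\eqref{Rec} we continue them outside the interval by independent Brownian motions. If $p\leq\delta/2$ and there are at most $N$ rows, the first property of a barrier holds w.o.p., by the Gaussian estimate in~\eqref{KMT}.

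\subsection*{Convergence to Last Passage Percolation}
For independent standard Brownian motions $(\beta_i)$, Brownian last passage percolation is the process
\[
L_k(x)=\max_{0=u_0\leq u_1\leq\cdots\leq u_k=x}\ \sum_{i=1}^k\beta_i(u_{i-1},u_i),\qquad k\geq1,\ x\geq0 .
\]
For $*\in\{f,d\}$ and $0<x<x_*$, we observe the link at time $x$ after the beginning of the phase, in successive periods, and put
\[
Z^*_k(x)=\big(W^*(t_*,t_*+x)-\nu_*Nx\big)+\sum_{i=1}^{k-1}m(i+t_*+x).
\]
The first term is a centered amount of offered traffic, and does not depend on $k$.

\begin{theorem}\label{ThLPP}
Under Condition~\eqref{Start}, the link can be coupled with two independent copies $L^f$ and $L^d$ of $L$ with the following property. For $*\in\{f,d\}$ and $0<x<x_*$, there is a constant $K_x$ such that
\[
\E\left|Z_k^*(x)-\sigma_*\sqrt N\,L_k^*(x)\right|\leq K_x\,k(\log N)^2,\qquad 1\leq k\leq\frac{N}{(\log N)^4}.
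\]
\end{theorem}
\begin{proof}
Fix the label, and put $z_*=Nt_*$, $y=z_*+Nx$ and $w=\sqrt{QkN}$. Note that $kQ\leq w=o(N)$. For $z\leq y$, let
\[
M(z)=\max_{z\leq u_1\leq\cdots\leq u_k=y}\Big(B_0(z_*,u_1)+\sum_{i=1}^{k-1}B_i(u_i,u_{i+1})\Big).
\]
This is a nonincreasing function of $z$. We take $L^*_k(x)=M(z_*)/\sqrt N$. The two labels use increments of $(B^f,B^d)$ over disjoint sets of dates, so $L^f$ and $L^d$ are independent. By~\eqref{KMT}, w.o.p.\ $|Z_k^*(x)-\sigma Y|\leq KQ$, where
\[
Y=B_0(z_*,y)+H_{k-1}(y)-H_0(y).
\]

We work on the event of Proposition~\ref{PropFluid}. With $\Delta=(a-b)/|\sigma|$, it gives a number $h$ and a constant $\eps'>0$ such that
\begin{equation}\label{Prof}
\big|H_i(z)-h+\Delta(z_*-z)^+\big|\leq Kw
\end{equation}
for $1\leq i<k$ and $z_*-\eps'N\leq z\leq y$, and also for $i=0$ and $z_*\leq z\leq y$. No job is rejected. Hence, for the dates concerned, Lemmas~\ref{LemEvol} and~\ref{LemComp} hold with $\rho=+\infty$, and the proof of Lemma~\ref{LemEvol}(b) gives the first of the inequalities
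\begin{equation}\label{Row0}
\begin{cases}
H_0(z,y)\geq B_0(z,y)-Q,&0\leq z\leq y,\\
H_0(z,y)\leq B_0(z,y)+Q,&z_0\leq z\leq y,
\end{cases}
\end{equation}
where $z_0=z_*+K_0w$ and $K_0$ is a large constant. The second one comes from the first paragraph of the proof of Proposition~\ref{PropFluid}: all jobs with a date in $[z_0,y]$ get their full rate for the label $f$, and the rate $1$ for the label $d$.

\medskip\noindent\emph{Upper bound.} Let $z_-=z_*-K_1w$ and follow the backward path from $(k-1,y)$. Suppose that it reaches the abscissa $z_-$ in a row $i\geq1$, and stop it there. The proof of~\eqref{Path}, together with~\eqref{KMT}, gives
\[
H_{k-1}(y)-H_i(z_-)\leq\sqrt{QkN}+3kQ\leq4w .
\]
This contradicts~\eqref{Prof} if the constant $K_1$ is large. So the path enters row $0$ at a point $y_0\geq z_-$, and Relations~\eqref{Path} and~\eqref{Row0} give
\[
Y\leq M(z_-)+2kQ .
\]

\medskip\noindent\emph{Lower bound.} Let $p=\delta/2$ and $z_+=z_0+K_2w$. We continue the $B_i$ independently outside $[z_0,y]$ and put
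\[
G_0(z)=H_0(y)-Q-B_0(z,y)-p(z_+-z)^+,\qquad G_0'(z)=G_0(z)+p(z-z_+)^+ .
\]
Define $G_i$ and $G_i'$, $1\leq i<k$, by~\eqref{Rec}. Then $(G_i')$ is the stationary family with slope $p$, and $G_i=G'_i$ to the left of $z_+$.

If the difference of two continuous functions is nondecreasing, so is the difference of their running maxima. By induction, $G_i'-G_i$ is therefore nondecreasing. The increments of $G_i$ are thus at most those of $G_i'$, and $(G_i)$ is w.o.p.\ a barrier on $[z_0,y]$.

By~\eqref{Row0}, $G_0\leq H_0$ on $[z_0,y]$. By Burke's theorem and~\eqref{Prof}, w.o.p.
\[
G_i(z_0)\leq G_0(z_0)+kQ\leq H_0(z_0)-pK_2w+w\leq H_i(z_0),\qquad i<k,
\]
if the constant $K_2$ is large. Lemma~\ref{LemComp} gives $H_{k-1}(y)\geq G_{k-1}(y)-4(k-1)Q$. By iterating~\eqref{Rec}, one has $G_{k-1}(y)\geq H_0(y)-Q-B_0(z_*,y)+M(z_+)$. Hence
\[
Y\geq M(z_+)-4kQ .
\]

\medskip\noindent\emph{Conclusion.} Since $M$ is monotone, w.o.p.\ $|Y-M(z_*)|\leq4kQ+M(z_-)-M(z_+)$. Comparison with the stationary family with slope $\sqrt k$ gives $\E L_k(1)\leq2\sqrt k$. As $y-z_-\leq N$, Brownian scaling yields
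\[
\E\big(M(z_-)-M(z_+)\big)=\E L_k(1)\big(\sqrt{y-z_-}-\sqrt{y-z_+}\big)\leq K_x\frac{\sqrt k\,w}{\sqrt N}=K_xk\sqrt Q .
\]
The second moments of $Z_k^*(x)$ and $M(z_*)$ are polynomial in $N$, so the exceptional event has a negligible contribution.
\end{proof}

Consider an infinite GUE matrix, whose entries have variance $1$, and let $\zeta_k$ be the largest eigenvalue of its $k\times k$ upper left corner. By Baryshnikov~\cite{Bar}, the sequences $(L_k(1))$ and $(\zeta_k)$ have the same law. By Tracy and Widom~\cite{TW}, $k^{1/6}(\zeta_k-2\sqrt k)$ converges to the GUE Tracy--Widom distribution. Since $Z^*_{k+1}(x)-Z^*_k(x)=m(k+t_*+x)$, Theorem~\ref{ThLPP} has the following consequences.

\begin{corollary}\label{CorGUE}
Assume Condition~\eqref{Start}, and let $*\in\{f,d\}$ and $0<x<x_*$.
\begin{enumerate}
\item[(i)] For fixed $k\geq1$, $m(k+t_*+x)/\sqrt N$ converges in distribution to $\sigma_*\sqrt x\,(\zeta_{k+1}-\zeta_k)$.
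\item[(ii)] If $k\to\infty$ and $k\leq N^\alpha$ for some $\alpha<3/7$, then
\[
k^{1/6}\left(\frac{Z_k^*(x)}{\sigma_*\sqrt{Nx}}-2\sqrt k\right)
\]
converges to the GUE Tracy--Widom distribution.
\item[(iii)] If $k\to\infty$ and $k=o(N/(\log N)^4)$ then, in probability,
\[
\sqrt{\frac kN}\cdot\frac1k\sum_{i=k}^{2k-1}m(i+t_*+x)\longrightarrow2(\sqrt2-1)\sigma_*\sqrt x .
\]
\end{enumerate}
In (i) and (ii), the limits for the two labels are independent.
\end{corollary}

\section{Relaxation and Invariant Distribution}\label{SecInv}
By Corollary~\ref{CorGUE}(iii), the occupancy may still be at distance $\sqrt{N/t}$ from the threshold at time $t$. We now show that no initial state does much worse. Condition~\eqref{Start} is no longer assumed. We fix a label and work on the event~\eqref{KMT}.

The function $g$ can only be large if $F$ was almost flat on a long interval one period earlier. Indeed, let $s\geq(\Gamma+1)N$ and let $u$ be the last date before $s$ with $g(u)\leq Q$. By Lemma~\ref{LemEvol}, $s-u\leq\Gamma N$ and
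\begin{equation}\label{Gap}
g(s)\leq2Q+B(u,s)-F(u-N,s-N).
\end{equation}
We therefore study the property
\[
{\cal P}(p,D,T):\qquad F(u,s)\geq p(s-u)-D\quad\text{for all }T\leq u\leq s\leq N^3 .
\]
It holds with $D=\Gamma N$ and $T=N$ for all $p\leq\delta$. We will show that the defect $D$ can essentially be halved, at the price of a delay and of a very small decrease of $p$.

\subsection{Local Estimates}
Put
\[
\theta=Q^{-3},\qquad n=\lceil Q^7\rceil,\qquad p_{\min}=\max\big(Q^4N^{-1/2},\,Q/\rho\big).
\]
In the following statements the slope $p$ is deterministic, and the probability estimates are uniform in $p$.

\begin{lemma}\label{LemBox}
Let $p_{\min}\leq p\leq3Q^{-5}$ and $\ell=3n/p^2$. The following holds w.o.p.
\begin{enumerate}
\item[(i)] For every point $(k,x)$ with a date in $[0,N^3]$, there is a barrier on the box $\{k-n,\ldots,k\}\times[x-\ell,x]$ such that each $G_i-B_i$ is nondecreasing and
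\[
\Big|G_i(z)-pz-\frac ip\Big|\leq\frac{\theta n}{10p}.
\]
\item[(ii)] Every backward path with dates in $[N,N^3]$ satisfies
\[
H_k(y)-H_i(y_i)\leq(1+\theta)\Big(p(y-y_i)+\frac{k-i}{p}\Big)+\frac{\theta n}{p}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Up to an additive constant, the statement depends only on the date of $(k,x)$. It is thus enough to treat $k=0$ and the intervals $[x-\ell-1,x]$, with $x$ an integer in $[0,N^3]$. Their length is less than $N$. Take the stationary family with slope $p$ starting from row $-n$, normalized by $G_{-n}(x)=px-n/p$.

By Burke's theorem, $G_i(z)-pz-i/p$ is the sum of at most $n$ independent centered exponential variables with standard deviation $1/p$, and of a Brownian increment over a length at most $\ell+1$. The probability that one of these two terms exceeds $\theta n/(20p)$ in absolute value, for some $z$, is at most $Ke^{-\theta^2n/K}$, and $\theta^2n\geq Q$.

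Moreover, w.o.p., $G_i-G_{i-1}\leq Q/(2p)$ at integer points, and the $G_i$ oscillate by at most $Q$ on unit intervals. Hence $G_i-G_{i-1}\leq Q/p\leq\rho$, and the family is a barrier. A union bound concludes.

(ii) Let $r=y-y_i$. Cut the staircase into at most $1+(k-i)/n+r/\ell$ pieces, each with at most $n$ vertical steps and a horizontal length at most $\ell$. A piece lies in a box. The sum of the increments of the $B_l$ along it is at most the increment of the barrier of this box between its endpoints. So the sum in~\eqref{Path} is at most
\[
pr+\frac{k-i}{p}+\frac{\theta n}{5p}\Big(1+\frac{k-i}{n}+\frac r\ell\Big).
\]
The result follows, since $2Q\leq\theta/(2p)$.
\end{proof}

The next lemma is a lower bound with the same coefficient $1/p$ per row, up to a relative error of order $\theta$.

\begin{lemma}\label{LemAff}
Let $p_{\min}\leq p\leq2Q^{-5}$. The following holds w.o.p. Let $y_{i_0}\leq\cdots\leq y_{i_1}\leq z$ be such that the region
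\[
U=\{(i,x):i_0\leq i\leq i_1,\ y_i\leq x\leq z\}
\]
has its dates in $[N,N^3]$, and let $\varphi_i(x)=h+px+(1-2\theta)i/p$, with $h\in\R$. If $H\geq\varphi$ on the bottom row of $U$ and at the points $(i,y_i)$, then
\[
H\geq\varphi-2\theta n/p\quad\text{on }U .
\]
\end{lemma}
\begin{proof}
Suppose that the minimum of $H-\varphi$ on $U$ is $-\mu<-2\theta n/p$, and that it is attained at $(k,x)$. Put $\psi=\varphi-\mu$ and $q=(1+\theta)p$. Take the barrier of Lemma~\ref{LemBox} for the slope $q$ and the point $(k,x)$. Its box has width $\ell=3n/q^2\geq2n/p^2$. After adding a constant to it,
\[
\psi+e-\frac{\theta n}{5p}\leq G\leq\psi+e,\qquad e_i(v)=\theta p(v-x)+\chi\,(i-k+n),
\]
where $\chi=1/q-(1-2\theta)/p$ belongs to $[\theta/p,2\theta/p]$. One has $e\leq0$ on the bottom and left sides of the box, and $e\leq2\theta n/p<\mu$ in the whole box. Hence $G\leq\psi$ on these two sides, and $G\leq\varphi$ everywhere.

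Apply Lemma~\ref{LemComp} to the rows $\max(i_0,k-n)\leq i\leq k$, with $z_i=\max(y_i,x-\ell)$ and right endpoint $x$. Each boundary point to be checked is of one of two types. Either it is a point of $U$ on the bottom or left side of the box, and $H\geq\psi\geq G$. Or it is on the bottom or left boundary of $U$, and $H\geq\varphi\geq G$. We obtain
\[
H_k(x)\geq G_k(x)-4Qn\geq\psi_k(x)+\frac{4\theta n}{5p}-4Qn>\psi_k(x),
\]
since $\theta/p\geq Q^2/2$. This contradicts the choice of $(k,x)$.
\end{proof}

\subsection{Erosion of Flat Intervals}
Put $\omega=1+1/Q$. The idea of the next lemma is that a backward path cannot be almost optimal for two different slopes. For one of them there is some slack, which pays for the defect $D$.

\begin{lemma}\label{LemStep}
Assume that $p_{\min}\leq p/\omega$ and $\omega^2p\leq2Q^{-5}$. W.o.p., for all $D>0$ and $T\geq N$, with $k=\lceil3Q^2pD\rceil$,
\[
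{\cal P}\big(\omega^2p,D,T\big)\quad\text{implies}\quad{\cal P}\Big(\frac p\omega,\ \frac D2+\frac{9Q^4}{p},\ T+(\Gamma+1)Nk\Big).
\]
\end{lemma}
\begin{proof}
Let $T+(\Gamma+1)Nk\leq u\leq s\leq N^3$, and follow the backward path from $(0,u)$ down to row $-k$. By Lemma~\ref{LemEvol}(e), its dates are at least $T$. For $0\leq i\leq k$, put
\[
\Phi_i(q)=q(u-y_{-i})+i/q .
\]
Lemma~\ref{LemBox}(ii) gives, for each $q\in\{p/\omega,p,\omega p\}$,
\begin{equation}\label{Wall}
H_{-i}(y_{-i})\geq F(u)-(1+\theta)\Phi_i(q)-\omega\theta n/p .
\end{equation}
On the other hand,
\[
\Phi_k(\omega p)+\Phi_k(p/\omega)-2\Phi_k(p)=\frac{(\omega-1)^2}{\omega}\Phi_k(p)\geq\frac{k}{\omega Q^2p}\geq2D .
\]
We can therefore choose $q\in\{p/\omega,\omega p\}$ such that
\begin{equation}\label{Slack}
\Phi_k(q)\geq\Phi_k(p)+D .
\end{equation}
Let $p'=(1+\theta)q$, which lies in $[p/\omega,\omega^2p]$, and
\[
\varphi_i(x)=F(u)-\frac{5\theta(k+n)}{p}+p'(x-u)+\frac{(1-2\theta)i}{p'} .
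\]
Since $(1-2\theta)/(1+\theta)\geq(1+\theta)-4\theta$ and $4\omega\leq5$,
\[
\varphi_{-i}(y_{-i})\leq F(u)-(1+\theta)\Phi_i(q)-\omega\theta n/p .
\]
By~\eqref{Wall} with the slope $q$, one has $H\geq\varphi$ at all points $(-i,y_{-i})$. By~\eqref{Wall} with the slope $p$, and~\eqref{Slack}, one even has
\[
H_{-k}(y_{-k})\geq\varphi_{-k}(y_{-k})+D .
\]
Property ${\cal P}(\omega^2p,D,T)$ then gives $H_{-k}\geq\varphi_{-k}$ on $[y_{-k},s]$.

Lemma~\ref{LemAff} holds w.o.p.\ for both possible values of $p'$. At the point $(0,s)$ it gives
\[
F(u,s)\geq\frac p\omega(s-u)-\frac{8\theta(k+n)}{p}.
\]
Finally $8\theta(k+n)/p\leq24D/Q+9Q^4/p$.
\end{proof}

\begin{proposition}\label{PropSmooth}
Let $p_{\min}\leq p\leq Q^{-5}$. W.o.p., for all $0<D\leq N^2$ and $T\geq N$, Property ${\cal P}(2p,D,T)$ implies that
\[
g(s)\leq\frac{20Q^4}{p}\qquad\text{for }\ T+N\big(Q^3pD+Q^7\big)\leq s\leq N^3 .
\]
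\end{proposition}
\begin{proof}
Apply Lemma~\ref{LemStep} $l=\lceil2\log_2N\rceil$ times, starting from ${\cal P}(2p,D,T)$. Each step divides the slope by $\omega^3$. Since $l=o(Q)$, all slopes stay in $[p,2p]$. After $i$ steps the defect is at most $2^{-i}D+18Q^4/p$, so the total delay is at most $KN(Q^2pD+lQ^6)$. After this delay, ${\cal P}$ holds with the slope $p$ and the defect $1+18Q^4/p$.

By~\eqref{KMT}, $B(u,s)-p(s-u)\leq Q+Q/(4p)$. After a further delay $(\Gamma+1)N$, Relation~\eqref{Gap} gives the result.
\end{proof}

\subsection{Relaxation from an Arbitrary State}
We first show that rejections stop.

\begin{proposition}\label{PropStop}
Assume that $R\geq Q^{12}$, and let $T_1=NQ^9(1+N/R)$. For the label $d$, w.o.p.\ $g<\rho$ on $[T_1,N^3]$.
\end{proposition}
\begin{proof}
If $R\leq Q\sqrt N$, the slope $p=Q^5/R$ belongs to $[p_{\min},Q^{-5}]$. By Lemma~\ref{LemEvol}(d), Proposition~\ref{PropSmooth} applies with $D=\Gamma N$ and $T=N$. It gives $g\leq20R/Q<\rho$ on $[T_1,N^3]$.

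Assume now that $R>Q\sqrt N$, and put
\[
\Omega(T)=\sup\{F(u)-F(s):T\leq u\leq s\leq N^3\}.
\]
By Lemma~\ref{LemEvol}(d), $\Omega(N)\leq\Gamma N$, and only the pairs with $s-u\leq\Gamma N/\delta$ matter. For such pairs, $|B(u,s)|+2Q\leq\xi$, where $\xi=K\sqrt{QN}=o(\rho)$.

Take such a pair with $u\geq T+(\Gamma+1)N$. If $g<\rho$ on $(u,s)$, then $F(u)-F(s)\leq\xi$. Otherwise, let $s'$ be the last date of $[u,s]$ with $g\geq\rho$, and $u'$ the last date before $u$ with $g\leq Q$. By Lemma~\ref{LemEvol},
\[
F(s)\geq F(s'-N)+\kappa+\rho-\xi,\qquad F(u)\leq F(u'-N)+\kappa+\xi,
\]
and $T\leq u'-N\leq s'-N$. Therefore
\[
\Omega\big(T+(\Gamma+1)N\big)\leq\max\big(\xi,\ \Omega(T)-\rho/2\big).
\]
After $\lceil2\Gamma N/\rho\rceil$ steps, $\Omega\leq\xi$. One step later, Relation~\eqref{Gap} gives $g\leq2\xi<\rho$. The date reached is at most $KN(1+N/R)\leq T_1$.
\end{proof}

\begin{theorem}\label{ThRelax}
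Assume that $R\geq(\log N)^{24}$ and let $t\geq(\log N)^{24}(1+N/R)$. For any initial state, w.o.p.\ and uniformly in $t$, no job is rejected during $[t,t+N]$ and
\[
\sup_{t\leq v\leq t+N}|m(v)|\leq(\log N)^{20}\left(1+\sqrt{N/t}\right).
\]
\end{theorem}
\begin{proof}
Suppose first that $t\leq2N$. Since $T_1<Nt$, the absence of rejections follows from Proposition~\ref{PropStop} and~\eqref{gm}. Put
\[
p=\min\left(Q^{-5},\ Q^{-2}\sqrt{t/N}\right).
\]
The second term is at least $Q^4\max(N^{-1/2},R^{-1/2})$, so $p\geq p_{\min}$ for both labels.

For both labels, $g<\rho$ on $[T_1,N^3]$. Let $u\leq s$ be in this interval. If $s-u\leq2\Gamma N/\delta$, Lemma~\ref{LemEvol}(b) gives $F(u,s)\geq-K\sqrt{QN}\geq-pN$. Otherwise Lemma~\ref{LemEvol}(d) gives $F(u,s)\geq2p(s-u)$. So ${\cal P}(2p,KpN,T_1)$ holds. Since
\[
T_1+N\big(KQ^3p^2N+Q^7\big)\leq Nt\big(Q^{-3}+KQ^{-1}+Q^{-5}\big)\leq Nt,
\]
Proposition~\ref{PropSmooth} and~\eqref{gm} give, on $[t,t+N]$,
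\[
|m|\leq KQ^4/p=K\max\left(Q^9,\ Q^6\sqrt{N/t}\right).
\]
This proves the theorem for $t\leq2N$. The value $t=2N$ satisfies the assumption, and the bound is then $KQ^9\leq Q^{10}$. For $t>2N$, it is enough to move the origin of time to $t-2N$.
\end{proof}

\subsection{Invariant Distribution}
Under ${\cal D}(C_0)$, the list of the ages and rates of the jobs present is a Markov process. From any state, it is empty at time $1$ with probability at least $e^{-bN}$. It has therefore a unique invariant distribution. As in~\cite{FGRT}, a job is said not to be downgraded if it finds $m<0$.

\begin{corollary}\label{CorEq}
Assume that $R\geq(\log N)^{24}$. For the policy ${\cal D}(C_0)$ at equilibrium, there is a constant $\gamma>0$ such that
\[
\P\big(|m|>2(\log N)^{20}\big)\leq e^{-\gamma(\log N)^2}.
\]
The probability that a job is rejected satisfies the same bound. The probability that it is not downgraded is $\pi^-+O((\log N)^{20}/N)$.
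\end{corollary}
\begin{proof}
Apply Theorem~\ref{ThRelax} to the stationary process, with $t=2N$. This gives the first bound. Poisson arrivals see the invariant distribution, so the probability of rejection is $\P(m=R)$, and the second bound follows.

The occupancy is at most the total rate requested during the last period, whose second moment is $O(N^2)$. Hence $\E X=c_0N+O(Q^{10})$. One concludes with the identity
\[
\E X=\E\big(I(1,2)\big)=N\big(a\,\P(m<0)+b\,\P(0\leq m<R)\big).\qedhere
\]
\end{proof}

\section{Applications}\label{App}
\subsection*{The Price of a Small Headroom}
At equilibrium, a polylogarithmic headroom is enough. After a start from the empty state, however, a small headroom leads to a long sequence of periods with massive losses.

\begin{proposition}\label{PropRej}
Assume that the link starts empty. W.o.p., for every integer $0\leq k\leq N/(\log N)^4$, the number of jobs rejected during $(k,k+1]$ is at least
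\[
b(1-t_d)N-(k+1)R-KN/\log N .
\]
\end{proposition}
\begin{proof}
Explore the past from time $k+t_d$ as in the proof of Proposition~\ref{PropFluid}, but stop only when a nonpositive time is reached. There are $l\leq k+1$ jumps and at most $k+1$ stretches, whose total length $r$ satisfies $l+r\geq k+t_d$. By~\eqref{Noise}, and since $Q(k+1)\leq2N/Q$,
\begin{align*}
I(k+t_d)&\geq lc_0N+aNr-\sqrt{Q(k+1)Nr}-2(k+1)Q\\
&\geq N\big(lc_0+a'r-K/\log N\big),
\end{align*}
where $a'=a-1/\log N>c_0$. If $l=k+1$, then $lc_0+a'r\geq(k+1)c_0$. If $l\leq k$, then $lc_0+a'r\geq kc_0+a't_d\geq(k+1)c_0-1/\log N$.

On the other hand, $I(k+1)=X(1)+\cdots+X(k+1)\leq(k+1)C$. So at most $(k+1)R+KN/\log N$ jobs are accepted during $(k+t_d,k+1]$, while $b(1-t_d)N+O(\sqrt{QN})$ jobs arrive.
\end{proof}

Thus, when $(\log N)^{24}\leq R=o(N)$, a fixed positive fraction of the jobs is lost in each period up to a time of order $N/R$. By Theorem~\ref{ThRelax}, this is the duration of the losses, up to a logarithmic factor.

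\subsection*{Comparison with Exponential Lengths}
With exponential lengths of mean $1$, the fluid limit converges to its fixed point on the time scale of one video~\cite{FGRT}. With constant lengths, almost $N$ periods are not enough to forget the initial state, even if no job is lost.

\begin{proposition}
Consider ${\cal D}(C_0)$ under Condition~\eqref{Start}. If $t_N=o(N/(\log N)^2)$, the total variation distance between the law of the state at time $t_N$ and the invariant distribution converges to $1$.
\end{proposition}
\begin{proof}
Let $k=\lceil t_N\rceil+2$ and $v\in[0,1)$. The state at time $k+v$ determines the function $u\mapsto I(k+v-u,k+v)/N$ on $[0,1]$. By Proposition~\ref{PropFluid}, this function converges uniformly, in probability, to $u\mapsto\iota(2+v-u,2+v)$. These limits are distinct for distinct $v$.

Given $l$ values of $v$, there are thus $l$ disjoint sets of states, each of which has a probability close to $1$ at the corresponding time. One of them has an invariant measure at most $1/l$. The distance to equilibrium is nonincreasing in time, so its lower limit at time $t_N$ is at least $1-1/l$, for every $l$.
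\end{proof}

We do not prove a matching upper bound in total variation, and we do not identify a limiting law for $m$ at equilibrium, as is done in~\cite{FGRT} for exponential lengths. The powers of $\log N$ in Theorem~\ref{ThRelax} have not been optimized.

\subsection*{Application to Video Transmission}
In the example of~\cite{FGRT}, all requests ask for the rate $2$, the capacity is $C=N$, and the threshold $c_0=0.98$ is proposed. Take the arrival rate $0.7N$. Then $a=1.4$, $b=0.7$, $t_d=0.7$ and $\pi^-=0.4$.

For videos of constant length, as $N$ goes to infinity, Corollary~\ref{CorEq} shows that at equilibrium losses vanish and $40\%$ of the requests get the high quality, as in the exponential model. If the link starts empty, Proposition~\ref{PropRej} shows that at least $27\%$ of the requests are lost in the first period, and that a positive fraction is lost in each of the first ten periods. For this threshold, any capacity $cN$ with $c>1.19$ satisfies Condition~\eqref{Start} and avoids these losses. The quality received then depends on the arrival time: after the first period, and for $o(N/(\log N)^2)$ periods, it is high for nearly all the requests which arrive between $0.3$ and $0.7$ modulo $1$, and low for nearly all the others.

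\begin{thebibliography}{99}

\bibitem{Baik} J.~Baik and T.~M. Suidan. A GUE central limit theorem and universality of directed first and last passage site percolation. {\em International Mathematics Research Notices}, 2005(6):325--337, 2005.

\bibitem{BCS} M.~Bal\'azs, E.~Cator, and T.~Sepp\"al\"ainen. Cube root fluctuations for the corner growth model associated to the exclusion process. {\em Electronic Journal of Probability}, 11:1094--1132, 2006.

\bibitem{Bar} Yu.~Baryshnikov. GUEs and queues. {\em Probability Theory and Related Fields}, 119:256--274, 2001.

\bibitem{Bean} N.~G. Bean, R.~J. Gibbens, and S.~Zachary. Dynamic and equilibrium behavior of controlled loss networks. {\em Annals of Applied Probability}, 7(4):873--885, 1997.

\bibitem{BM} T.~Bodineau and J.~B. Martin. A universality property for last-passage percolation paths close to the axis. {\em Electronic Communications in Probability}, 10:105--112, 2005.

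\bibitem{Cator} E.~Cator and P.~Groeneboom. Second class particles and cube root asymptotics for Hammersley's process. {\em Annals of Probability}, 34(4):1273--1295, 2006.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. {\em Markov Processes: Characterization and Convergence}. Wiley, New York, 1986.

\bibitem{FGRT} C.~Fricker, F.~Guillemin, Ph.~Robert, and G.~Thompson. Allocation schemes of resources with downgrading. arXiv:1604.00894, 2016.

\bibitem{Glynn} P.~W. Glynn and W.~Whitt. Departures from many queues in series. {\em Annals of Applied Probability}, 1:546--572, 1991.

\bibitem{GTW} J.~Gravner, C.~A. Tracy, and H.~Widom. Limit theorems for height fluctuations in a class of discrete space and time growth models. {\em Journal of Statistical Physics}, 102:1085--1132, 2001.

\bibitem{HW} J.~M. Harrison and R.~J. Williams. On the quasireversibility of a multiclass Brownian service station. {\em Annals of Probability}, 18(3):1249--1268, 1990.

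\bibitem{Hunt} P.~J. Hunt and T.~G. Kurtz. Large loss networks. {\em Stochastic Processes and their Applications}, 53:363--378, 1994.

\bibitem{JMM} P.~Jelenkovi\'c, A.~Mandelbaum, and P.~Mom\v{c}ilovi\'c. Heavy traffic limits for queues with many deterministic servers. {\em Queueing Systems}, 47:53--69, 2004.

\bibitem{Kelly} F.~P. Kelly. Loss networks. {\em Annals of Applied Probability}, 1(3):319--378, 1991.

\bibitem{KMT} J.~Koml\'os, P.~Major, and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 34:33--58, 1976.

\bibitem{Liu} Y.~Liu and W.~Whitt. Nearly periodic behavior in the overloaded $G/D/s+GI$ queue. {\em Stochastic Systems}, 1(2):340--410, 2011.

\bibitem{OY} N.~O'Connell and M.~Yor. Brownian analogues of Burke's theorem. {\em Stochastic Processes and their Applications}, 96:285--304, 2001.

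\bibitem{Oleinik} O.~A. Oleinik. Discontinuous solutions of non-linear differential equations. {\em Uspekhi Matematicheskikh Nauk}, 12(3):3--73, 1957.

\bibitem{TW} C.~A. Tracy and H.~Widom. Level-spacing distributions and the Airy kernel. {\em Communications in Mathematical Physics}, 159:151--174, 1994.

\bibitem{Wang} M.~Wang and P.~Chakraborty. Volterra--Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607, 2026.

\bibitem{ZZ} S.~Zachary and I.~Ziedins. Loss networks. In R.~J. Boucherie and N.~M. van Dijk, editors, {\em Queueing Networks}, pages 701--728. Springer, 2011.

\end{thebibliography}
\end{document}
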